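\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\vh}{\operatorname{vech}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title{A short convergence proof for data-driven policy iteration in continuous-time stochastic linear-quadratic control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Zhang and Li for data-driven policy iteration in infinite-horizon stochastic linear-quadratic (SLQ) control. The hypotheses are theirs: a positive definite running cost, a stabilizing initial gain, and exact expected data satisfying a rank condition. A dimension count turns each least-squares step into an identity whose right-hand side is a difference of two squares. Stability and monotonicity of the iterates follow by substitution, and the limit of the identity is the stochastic algebraic Riccati equation (SARE). We assume no result on model-based policy iteration, and none on the solvability of Lyapunov or Riccati equations.
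\end{abstract}

\noindent{\bf Keywords:} Stochastic linear-quadratic control; stochastic algebraic Riccati equation; data-driven policy iteration; completion of squares

\section{Introduction}\label{sec1}

Linear-quadratic control goes back to \citet{Kalman1960}, and its stochastic version to \citet{Wonham1968}. On an infinite horizon, the optimal feedback is described by an SARE; see \citet{RamiZhou2000}. A classical way to solve such an equation is policy iteration, which alternates between a Lyapunov equation and an update of the gain. Its monotone convergence was proved by \citet{Kleinman1968} for deterministic systems and by \citet{Kleinman1969} for control-dependent noise. \citet{DammHinrichsen2001} treated it as Newton's method for a general class of rational matrix equations. \citet{LiXu2022} proved convergence for the system considered here, using a stochastic Lyapunov theorem and a verification theorem from \citet{RamiZhou2000}.

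When the coefficients are unknown, an iteration step can be replaced by a regression on input and state data. \citet{JiangJiang2012} did this for deterministic continuous-time systems, and \citet{PangJiang2023} studied a related method for stationary stochastic control. \citet{ZhangLi2022} gave an algorithm for the SLQ problem that uses only one of the four system matrices. Their Theorem 1 states that it converges when the running cost is positive definite, the initial gain is stabilizing, and the data, taken as exact expectations, satisfy a rank condition.

Their proof has three parts. It quotes the convergence of the model-based iteration from \citet{LiXu2022}, checks that the model-based iterates solve the regression, and shows by a separate computation that the regression has no other solution. Recent papers on related algorithms also argue by reduction to a model-based iteration \citep{WuZhuSu2026,ZhangLiLiXu2026}.

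Here we prove the theorem of Zhang and Li directly from the regression, under the same hypotheses. We read the regression as a linear equation between two spaces of equal dimension. One substitution shows that the linear map is injective, so the equation is uniquely solvable. Written out, the equation is the difference-of-squares identity \eqref{key}, and the rest of the proof is read off from it. The only outside tools are It\^o's formula, standard moment estimates and elementary linear algebra. The monotonicity idea remains Kleinman's; Remarks 1 and 2 say which steps are saved and which ideas are borrowed.

Section \ref{sec2} recalls the problem and the algorithm, and Section \ref{sec3} contains the proof. Section \ref{sec4} works through a scalar example, and Section \ref{sec5} concludes.

\medskip
\noindent{\bf Notations.} $\mathbf{S}^n$ is the space of real symmetric $n\times n$ matrices, with the usual order. For $G>0$ we put $|y|_G^2=y^TGy$. The vector $\vc(L)$ lists the columns of $L$ in order, and $\otimes$ is the Kronecker product. For $P\in\mathbf{S}^n$ and $y\in\R^n$, the vectors $\vh(P)$ and $\overline{y}$ are indexed by the pairs $a\le b$. The entries of $\vh(P)$ are $p_{aa}$ for $a=b$ and $2p_{ab}$ for $a<b$, and those of $\overline y$ are $y_ay_b$. We use these symbols only through the rules
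\begin{equation}\label{rules}
\overline{y}^{\,T}\vh(P)=y^TPy,\qquad (x\otimes u)^T\vc(L)=u^TLx,\qquad (I_n\otimes K^T)\vc(M)=\vc(K^TM).
\end{equation}
$W$ is a scalar Brownian motion on a filtered probability space satisfying the usual conditions. A \emph{control} is a measurable adapted $\R^m$-valued process $v$ with $\E\int_0^b|v|^2ds<\infty$ for every finite $b$.

\section{Problem formulation and some preliminaries}\label{sec2}

The state $X(s)\in\R^n$ obeys
\begin{equation}\label{sys}
dX=(AX+Bv)\,ds+(CX+Dv)\,dW,\qquad X(0)=x_0,
\end{equation}
and the cost is
\[
J(v)=\E\int_0^\infty c(X,v)\,ds,\qquad c(x,u)=x^TQx+2u^TSx+u^TRu.
\]
All coefficients are constant matrices, and $Q$ and $R$ are symmetric.

\medskip
\noindent{\bf Definition 1.} A control is \emph{stabilizing} if $\E|X(s)|^2\to0$ as $s\to\infty$. A matrix $K\in\R^{m\times n}$ is a \emph{stabilizer} if the feedback $v=KX$ is stabilizing for every $x_0$.

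\medskip
\noindent{\bf Assumption 1.} System \eqref{sys} has a stabilizer.

\medskip
\noindent{\bf Assumption 2.} The form $c$ is positive definite; equivalently, $R>0$ and $Q-S^TR^{-1}S>0$.

\medskip
\noindent{\bf Problem (SLQ).} Minimize $J$ over the set $\mathcal V_{ad}$ of stabilizing controls with $\E\int_0^\infty|v|^2ds<\infty$.

\medskip
The optimal control found below is a constant linear feedback, so it is also optimal if $\mathcal V_{ad}$ is restricted to such feedbacks.

For $P\in\mathbf S^n$ define the quadratic form
\[
g_P(x,u)=2x^TP(Ax+Bu)+(Cx+Du)^TP(Cx+Du),
\]
which depends linearly on $P$. For every control and all $0\le a\le b$, It\^o's formula gives
\begin{equation}\label{ito}
\E[X(b)^TPX(b)]-\E[X(a)^TPX(a)]=\E\int_a^b g_P(X,v)\,ds.
\end{equation}
The stochastic integral has mean zero by the Burkholder--Davis--Gundy inequality and the standard bound $\E\sup_{s\le b}|X(s)|^2<\infty$ \citep[Chapter 1]{YongZhou1999}.

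For $P\ge0$ let
\[
G(P)=R+D^TPD>0,\qquad \mathcal K(P)=-G(P)^{-1}(B^TP+D^TPC+S).
\]
In this notation the SARE is
\begin{equation}\label{sare}
A^TP+PA+C^TPC+Q=\mathcal K(P)^TG(P)\mathcal K(P).
\end{equation}
Collecting terms in $c+g_P$ gives
\begin{equation}\label{expand}
(c+g_P)(x,u)=x^T(A^TP+PA+C^TPC+Q)x-2u^TG(P)\mathcal K(P)x+u^TG(P)u.
\end{equation}
Hence $P\ge0$ solves \eqref{sare} if and only if
\begin{equation}\label{square}
(c+g_P)(x,u)=|u-\mathcal K(P)x|_{G(P)}^2\qquad\text{for all }x,u.
\end{equation}

We now recall the algorithm of \citet{ZhangLi2022}. Fix a stabilizer $K_0$ and times $0\le t_0<\dots<t_l$. Run \eqref{sys} with a control $v=K_0X+e$, where $e$ is an exploration signal. For a vector or scalar process $Z$, let $\langle Z\rangle$ be the matrix with $l$ rows whose $j$th row is $\E\int_{t_{j-1}}^{t_j}Z^Tds$. Let $\eta_{xx}$ have $j$th row $\E\big[\overline{X(t_j)}-\overline{X(t_{j-1})}\big]^T$, and put $\delta_{xx}=\langle X\otimes X\rangle$ and $\delta_{xv}=\langle X\otimes v\rangle$. For a gain $K_i$, set $Q_i=Q+S^TK_i+K_i^TS+K_i^TRK_i$ and
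\begin{align*}
\mathbb V_i&=\big[\,\eta_{xx}-\langle\overline{Dv}\rangle+\langle\overline{DK_iX}\rangle,\ \ 2\delta_{xv}-2\delta_{xx}(I_n\otimes K_i^T)\,\big],\\
\mathbb I_i&=\delta_{xx}\vc(-Q_i+2K_i^TS)-2\delta_{xv}\vc(S).
\end{align*}

\noindent{\bf Algorithm 1} \citep{ZhangLi2022}{\bf.} For $i=0,1,2,\dots$, compute $P_{i+1}\in\mathbf S^n$ and $M_{i+1},K_{i+1}\in\R^{m\times n}$ from
\begin{equation}\label{alg}
\begin{pmatrix}\vh(P_{i+1})\\ \vc(M_{i+1})\end{pmatrix}=(\mathbb V_i^T\mathbb V_i)^{-1}\mathbb V_i^T\mathbb I_i,
\qquad K_{i+1}=(R+D^TP_{i+1}D)^{-1}M_{i+1}.
\end{equation}

In practice the loop ends once $|P_{i+1}-P_i|$ falls below a given positive tolerance. We study the infinite sequence, whose convergence implies that this happens. The rank condition on the data is
\begin{equation}\label{rank}
\rank[\delta_{xx},\ \delta_{xv}]=N,\qquad N:=\frac{n(n+1)}2+mn.
\end{equation}

\section{Convergence of the data-driven algorithm}\label{sec3}

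Assumptions 1 and 2 are in force throughout this section. We start with two sign rules from classical Lyapunov theory, and include their proofs.

\medskip
\noindent{\bf Lemma 1.} Let $K\in\R^{m\times n}$ and $P\in\mathbf S^n$.

(i) If $K$ is a stabilizer and $g_P(x,Kx)\le0$ for all $x$, then $P\ge0$.

(ii) If $P\ge0$ and $(c+g_P)(x,Kx)\le0$ for all $x$, then $P>0$, and $\E|X(s)|^2$ decays exponentially under $v=KX$. In particular, $K$ is a stabilizer.

\medskip
\noindent{\bf Proof.} Take $v=KX$ with arbitrary $x_0$, and let $y(s)=\E[X(s)^TPX(s)]$. By \eqref{ito}, $y'=\E\, g_P(X,KX)$.

(i) The function $y$ is nonincreasing and tends to $0$, so $x_0^TPx_0=y(0)\ge0$.

(ii) If $Px=0$, then $g_P(x,Kx)\ge0$, so $c(x,Kx)\le0$ and $x=0$. Thus $P>0$. Choose $\mu>0$ with $c(x,Kx)\ge\mu\,x^TPx$ for all $x$. Then $y'\le-\mu y$, which gives the decay.\hfill$\blacksquare$

\medskip
The next lemma describes one step of the algorithm.

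\medskip
\noindent{\bf Lemma 2.} Suppose that \eqref{rank} holds and $K_i$ is a stabilizer. Then both inverses in \eqref{alg} exist, $P_{i+1}\ge0$, and for all $x\in\R^n$ and $u\in\R^m$,
\begin{equation}\label{key}
(c+g_{P_{i+1}})(x,u)=|u-K_{i+1}x|^2_{G(P_{i+1})}-|K_ix-K_{i+1}x|^2_{G(P_{i+1})}.
\end{equation}

\noindent{\bf Proof.} Write $K=K_i$. For a quadratic form $f(x,u)$ put $\Delta f=\langle f(X,v)\rangle\in\R^l$. Let $\mathcal F$ be the $N$-dimensional space of forms $x^TYx+u^TLx$, that is, of quadratic forms with no term quadratic in $u$. By \eqref{rules}, $\Delta$ sends such a form to $\delta_{xx}\vc(Y)+\delta_{xv}\vc(L)$. So $\Delta(\mathcal F)$ is the column space of $[\delta_{xx},\delta_{xv}]$, and \eqref{rank} says exactly that $\Delta$ is injective on $\mathcal F$.

For $(P,M)\in\mathbf S^n\times\R^{m\times n}$ define
\begin{align*}
\Phi(P,M)&=g_P(x,u)-(Du)^TP(Du)+(DKx)^TP(DKx)+2(u-Kx)^TMx,\\
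q&=c(x,u)-u^TRu+(Kx)^TR(Kx).
\end{align*}
Both forms lie in $\mathcal F$, because the terms quadratic in $u$ cancel. Formula \eqref{ito} says that $\eta_{xx}\vh(P)=\Delta g_P$. Reading the other terms of $\mathbb V_i$ and $\mathbb I_i$ by \eqref{rules}, we get
\begin{equation}\label{factor}
\mathbb V_i\begin{pmatrix}\vh(P)\\ \vc(M)\end{pmatrix}=\Delta\Phi(P,M),\qquad \mathbb I_i=-\Delta q.
\end{equation}

Suppose $\Phi(P,M)=0$. Setting $u=Kx$ gives $g_P(x,Kx)=0$, so $P=0$ by Lemma 1(i) applied to $\pm P$. Then $(u-Kx)^TMx$ vanishes identically, so $M=0$. Thus the linear map $\Phi$ is injective. Its domain has dimension $N$, so it is a bijection onto $\mathcal F$.

By \eqref{factor}, $\mathbb V_i$ therefore has full column rank, and the pair $(P,M)=\Phi^{-1}(-q)$ solves the regression with zero residual. Hence $(P,M)=(P_{i+1},M_{i+1})$. Setting $u=Kx$ in $\Phi(P,M)+q=0$ gives $g_P(x,Kx)=-c(x,Kx)\le0$, so $P\ge0$ by Lemma 1(i). Thus $G=G(P)$ is invertible, and $M=GK_{i+1}$. The equation $\Phi(P,M)+q=0$ now reads
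\[
(c+g_P)(x,u)=|u|_G^2-|Kx|_G^2-2(u-Kx)^TGK_{i+1}x.
\]
Adding and subtracting $|K_{i+1}x|_G^2$ gives \eqref{key}.\hfill$\blacksquare$

\medskip
We can now prove the theorem of Zhang and Li, together with the facts about the iterates and their limit that they quote from \citet{LiXu2022}.

\medskip
\noindent{\bf Theorem 1.} Let Assumptions 1 and 2 hold, let $K_0$ be any stabilizer, and suppose that the data satisfy \eqref{rank}.

(i) Algorithm 1 is well defined and every $K_i$ is a stabilizer. The matrices $P_1\ge P_2\ge\cdots$ converge to a solution $P^*\ge0$ of the SARE \eqref{sare}, and $K_i\to K^*:=\mathcal K(P^*)$.

(ii) $P^*$ is positive definite and is the only positive semidefinite solution of \eqref{sare}. The gain $K^*$ is a stabilizer, and the feedback $v=K^*X$ solves Problem (SLQ) with cost $x_0^TP^*x_0$.

\medskip
\noindent{\bf Proof.} (i) Let $K_i$ be a stabilizer. Putting $u=K_ix$ and $u=K_{i+1}x$ in \eqref{key} gives
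\begin{equation}\label{two}
(c+g_{P_{i+1}})(x,K_ix)=0,\qquad (c+g_{P_{i+1}})(x,K_{i+1}x)\le0.
\end{equation}
By the inequality and Lemma 1(ii), $K_{i+1}$ is a stabilizer. By induction, Lemma 2 applies at every step.

Subtracting the equality in \eqref{two} at step $i+1$ from the inequality at step $i$ gives
\[
g_{P_{i+1}-P_{i+2}}(x,K_{i+1}x)\le0.
\]
So $P_{i+1}\ge P_{i+2}$ by Lemma 1(i). A nonincreasing sequence of positive semidefinite matrices has a limit $P^*\ge0$. Comparing the terms linear in $u$ in \eqref{expand} and \eqref{key} shows that $K_{i+1}=\mathcal K(P_{i+1})$, so $K_i\to\mathcal K(P^*)$ by continuity. The second square in \eqref{key} therefore tends to zero, and the limit of \eqref{key} is \eqref{square} for $P^*$. Hence $P^*$ solves \eqref{sare}.

(ii) Let $P\ge0$ be any solution of \eqref{sare}. By \eqref{square} and Lemma 1(ii), $P>0$, the gain $\mathcal K(P)$ is a stabilizer, and its feedback belongs to $\mathcal V_{ad}$. For $v\in\mathcal V_{ad}$, insert \eqref{square} in \eqref{ito} with $a=0$ and let $b\to\infty$. By monotone convergence,
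\[
J(v)=x_0^TPx_0+\E\int_0^\infty|v-\mathcal K(P)X|^2_{G(P)}\,ds.
\]
So $v=\mathcal K(P)X$ is optimal, and $x_0^TPx_0=\min_{\mathcal V_{ad}}J$ for every $x_0$. This determines $P$, so $P=P^*$.\hfill$\blacksquare$

\medskip
\noindent{\bf Remark 1.} The earlier proof uses four separate matrix expansions. They establish the consistency of the regression and its full rank \citep[Lemmas 2 and 3]{ZhangLi2022}, and the stability and monotonicity of the iterates \citep[Theorems 2.1 and 2.2]{LiXu2022}. Here the first two are the surjectivity and the injectivity of $\Phi$, and the dimension count makes them one fact. The last two come from the substitutions \eqref{two}. The same count replaces the quoted solvability theorem for Lyapunov equations. Agreement with model-based policy iteration becomes a by-product: the equality in \eqref{two} is its evaluation step, and $K_{i+1}=\mathcal K(P_{i+1})$ is its improvement step.

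\medskip
\noindent{\bf Remark 2.} Several ideas above are borrowed. The progression from stability to monotonicity to the limit is that of \citet{Kleinman1968,Kleinman1969}. Lemma 1 is part of the mean-square Lyapunov criterion \citep[see][Theorem 1]{RamiZhou2000}, and Theorem 1(ii) is proved by the usual verification argument. The joint form $c+g_P$ is a continuous-time analogue of the Q-function used by \citet{Bradtke1994}, and its matrix appears in \citet{PangJiang2023}. Reducing the kernel of the regression to a homogeneous Lyapunov equation is the idea behind the rank lemmas of \citet{JiangJiang2012} and \citet{ZhangLi2022}. For deterministic systems, \citet[Theorem 3]{WuZhuSu2026} factor a projected regression matrix into a data matrix and an invertible matrix, much as in \eqref{factor}, and they cite Kleinman's theorem for convergence. The contribution here is to solve the regression by the dimension count and to use the resulting identity \eqref{key} for the whole convergence proof.

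\medskip
\noindent{\bf Remark 3.} The bijectivity of $\Phi$ does not depend on \eqref{rank}. Thus \eqref{factor} gives $\rank\mathbb V_i=\rank[\delta_{xx},\delta_{xv}]$ whenever $K_i$ is a stabilizer. In particular, \eqref{rank} is also necessary for the first step of \eqref{alg} to be defined.

\section{Numerical example}\label{sec4}

The following example can be checked by hand and is not needed for the proof. Take $n=m=1$, $A=-1$, $B=C=D=R=1$, $S=0$ and $Q=3$. The gain $K_0=0$ is a stabilizer, since it gives $\E X(s)^2=x_0^2e^{-s}$.

Collect data from $x_0=0$ with $v\equiv1$. Then
\[
\E X(s)=1-e^{-s},\qquad \E X(s)^2=5(1-e^{-s})-4se^{-s}.
\]
The ratio $\E X(s)^2/\E X(s)=5-4s/(e^s-1)$ is strictly increasing for $s>0$. Hence any two consecutive sampling intervals give independent rows of $[\delta_{xx},\delta_{xv}]$, and \eqref{rank} holds with $l=2$.

By \eqref{two} and $K_{i+1}=\mathcal K(P_{i+1})$, the iterates satisfy
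\[
P_{i+1}=\frac{3+K_i^2}{1-4K_i-K_i^2},\qquad K_{i+1}=-\frac{2P_{i+1}}{1+P_{i+1}}.
\]
The first three pairs $(P_i,K_i)$ are
\[
\Big(3,-\frac32\Big),\qquad\Big(\frac{21}{19},-\frac{21}{20}\Big),\qquad\Big(\frac{1641}{1639},-\frac{1641}{1640}\Big),
\]
and the limit is $(P^*,K^*)=(1,-1)$. At the first step and in the limit, identity \eqref{key} reads
\[
(c+g_{P_1})(x,u)=4\big(u+\tfrac32x\big)^2-9x^2,\qquad (c+g_{P^*})(x,u)=2(u+x)^2.
\]

\section{Conclusions}\label{sec5}

For a positive definite running cost, a stabilizing initial gain and data satisfying the rank condition, each step of the algorithm of Zhang and Li amounts to the identity \eqref{key}. This identity and two elementary sign rules give convergence to the optimal gain, and they also give existence and uniqueness of the positive semidefinite solution of the SARE. As in the original theorem, the data are exact expectations. The error caused by replacing them with sample averages is not treated here.

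\begin{thebibliography}{99}

\bibitem[Ait Rami and Zhou(2000)]{RamiZhou2000}
Ait Rami, M., \& Zhou, X. Y. (2000). Linear matrix inequalities, Riccati equations, and indefinite stochastic linear quadratic controls. \emph{IEEE Transactions on Automatic Control}, 45(6), 1131--1143.

\bibitem[Bradtke et al.(1994)]{Bradtke1994}
Bradtke, S. J., Ydstie, B. E., \& Barto, A. G. (1994). Adaptive linear quadratic control using policy iteration. In \emph{Proceedings of the 1994 American Control Conference} (pp. 3475--3479).

\bibitem[Damm and Hinrichsen(2001)]{DammHinrichsen2001}
Damm, T., \& Hinrichsen, D. (2001). Newton's method for a rational matrix equation occurring in stochastic control. \emph{Linear Algebra and its Applications}, 332--334, 81--109.

\bibitem[Jiang and Jiang(2012)]{JiangJiang2012}
Jiang, Y., \& Jiang, Z.-P. (2012). Computational adaptive optimal control for continuous-time linear systems with completely unknown dynamics. \emph{Automatica}, 48, 2699--2704.

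\bibitem[Kalman(1960)]{Kalman1960}
Kalman, R. E. (1960). Contributions to the theory of optimal control. \emph{Bolet\'in de la Sociedad Matem\'atica Mexicana}, 5, 102--119.

\bibitem[Kleinman(1968)]{Kleinman1968}
Kleinman, D. L. (1968). On an iterative technique for Riccati equation computations. \emph{IEEE Transactions on Automatic Control}, 13(1), 114--115.

\bibitem[Kleinman(1969)]{Kleinman1969}
Kleinman, D. L. (1969). Optimal stationary control of linear systems with control-dependent noise. \emph{IEEE Transactions on Automatic Control}, 14(6), 673--677.

\bibitem[Li et al.(2022)]{LiXu2022}
Li, N., Li, X., Peng, J., \& Xu, Z. Q. (2022). Stochastic linear quadratic optimal control problem: A reinforcement learning method. \emph{IEEE Transactions on Automatic Control}, 67(9), 5009--5016. arXiv:2011.14516.

\bibitem[Pang and Jiang(2023)]{PangJiang2023}
Pang, B., \& Jiang, Z.-P. (2023). Reinforcement learning for adaptive optimal stationary control of linear stochastic systems. \emph{IEEE Transactions on Automatic Control}, 68(4), 2383--2390. arXiv:2107.07788.

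\bibitem[Wonham(1968)]{Wonham1968}
Wonham, W. M. (1968). On a matrix Riccati equation of stochastic control. \emph{SIAM Journal on Control}, 6(4), 681--697.

\bibitem[Wu et al.(2026)]{WuZhuSu2026}
Wu, J., Zhu, Y., \& Su, H. (2026). Data-driven critic-free policy iteration for continuous-time linear quadratic regulation. arXiv:2607.08204.

\bibitem[Yong and Zhou(1999)]{YongZhou1999}
Yong, J., \& Zhou, X. Y. (1999). \emph{Stochastic controls: Hamiltonian systems and HJB equations}. New York: Springer.

\bibitem[Zhang and Li(2022)]{ZhangLi2022}
Zhang, H., \& Li, N. (2022). Data-driven policy iteration algorithm for continuous-time stochastic linear-quadratic optimal control problems. arXiv:2209.14490.

\bibitem[Zhang et al.(2026)]{ZhangLiLiXu2026}
Zhang, X., Li, N., Li, X., \& Xu, Z. Q. (2026). Identifiability-driven learning methods for stochastic linear quadratic problems with regime switching: Partial exploration and multiple behavior policies. arXiv:2607.26456.

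\end{thebibliography}

\end{document}
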